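# Sharp Counterexamples to Cox's Theorem in Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern gave a twelve-point counterexample to Cox's theorem without a density assumption. We study positive belief functions that satisfy all the conditions of that counterexample. We show that three points are necessary and sufficient for the theorem to fail. On $n$ points, such a function can differ from every probability, under every monotone rescaling, by a factor greater than $n-2\log_2 n-11$, whereas a factor of $n-1$ can always be achieved. If the conjunction rule is associative, the smallest counterexample has four points, and a factor of 16 can be achieved in every finite domain. There are counterexamples of each kind in which all nontrivial beliefs are distinct, which disproves a conjecture of Friedman.

## 1. Introduction

Cox (1946) argued that any reasonable numerical calculus of belief is probability on a different scale. Let $\mathrm{Bel}(V|U)$ be a real number for all subsets $U,V$ of a domain $W$ with $U\ne\emptyset$, and write $\mathrm{Bel}(V)$ for $\mathrm{Bel}(V|W)$. The argument starts from functions $S$ and $F$ such that

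**A1.** $\mathrm{Bel}(\overline V|U)=S(\mathrm{Bel}(V|U))$,

**A2.** $\mathrm{Bel}(V\cap V'|U)=F(\mathrm{Bel}(V'|V\cap U),\mathrm{Bel}(V|U))$ if $V\cap U\neq\emptyset$.

Aczél (1966) also uses a function $G$ such that

**A3.** $\mathrm{Bel}(V\cup V'|U)=G(\mathrm{Bel}(V|U),\mathrm{Bel}(V'|U))$ if $V\cap V'=\emptyset$.

The desired conclusion is that Bel is *isomorphic to a probability*: for some continuous bijection $g:\mathbb R\to\mathbb R$, the function $g\circ\mathrm{Bel}$ is a probability distribution on $W$ and
$$g(\mathrm{Bel}(V|U))\,g(\mathrm{Bel}(U))=g(\mathrm{Bel}(V\cap U))\quad\text{if }U\ne\emptyset.\tag{1}$$

Paris (1994) proved this under continuity and monotonicity conditions together with a density assumption, which no finite domain satisfies. Halpern (1999a, Theorem 3.1) showed that, without density, even very strong conditions on $S$, $F$, and $G$ are insufficient. Those conditions are the setting of this paper, and all our domains are finite.

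Call $F:[0,1]^2\to[0,1]$ *standard* if it is infinitely differentiable, commutative, nondecreasing in each argument, strictly increasing in each argument on $(0,1]^2$, and satisfies $F(x,0)=0$ and $F(x,1)=x$. Call Bel *locally probabilistic* if each $\mathrm{Bel}(\cdot|U)$ is a probability distribution that is positive exactly on the points of $U$. Then A1 and A3 hold with $S(x)=1-x$ and $G(x,y)=x+y$. Finally, call Bel *admissible* if it is locally probabilistic and satisfies A2 with a standard $F$. Admissibility consists of the conditions in Halpern's theorem together with positivity, which his example also has. That example is an admissible function on twelve points for which no bijection $g$ of $[0,1]$ satisfies (1).

Halpern's function is a tiny perturbation of a probability, and it depends on exact coincidences among beliefs. He raised three questions about how robust the failure is.

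- Must a function satisfying Cox's assumptions be close, after rescaling, to a probability? He conjectured that it must, leaving the meaning of "close" open.
- Does the theorem hold if $F$ is associative on all of $[0,1]$? Snow (1998) pointed out that Cox assumed this. Halpern (1999a, 1999b) doubted that it suffices, but his example admits no associative $F$.
- Does the theorem hold if there are no coincidences? Call $(A,B)$ a *proper pair* if $\emptyset\ne A\subsetneq B$, and say that Bel has *distinct beliefs* if $\mathrm{Bel}(A|B)$ takes different values on different proper pairs. Nir Friedman conjectured that this condition suffices (Halpern, 1999a, Section 5).

Later work has mostly recovered the theorem by looking beyond the given domain, through extensions or families of domains (Snow, 1998; Halpern, 1999b) or through refinements (Arnborg & Sjödin, 2000). Van Horn (2003) gives a survey. Here the domain stays fixed.

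We measure closeness by relative error. A distribution Pr that is positive on all points *approximates Bel within a factor $D$* if some nondecreasing function $g$ satisfies
$$\Pr(V|U)\le g(\mathrm{Bel}(V|U))\le D\Pr(V|U)$$
for all $V$ and all $U\ne\emptyset$. In that case $D\ge1$, and
$$\mathrm{Bel}(V|U)\le \mathrm{Bel}(V'|U')\quad\text{implies}\quad \Pr(V|U)\le D\Pr(V'|U').\tag{2}$$

Our main result is that Halpern's theorem holds on every domain with $n\ge3$ points, with a polynomial $F$, and with a function Bel that no probability approximates within a factor $n-2\log_2n-11$. Three points is the minimum. The factor is asymptotically optimal, including its leading constant, since the uniform distribution always achieves $n-1$. In the worst case, then, the best probability does hardly better than one chosen without looking at Bel. The lower bound persists when beliefs are distinct.

We also settle the question about associativity. It restores Cox's conclusion for admissible functions on three points and fails to do so on any larger number of points, even when beliefs are distinct. It does, however, guarantee approximation within a factor of 16.

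Two ideas are borrowed. The use of weights of widely different magnitudes comes from Halpern's construction. Refuting a numerical representation by comparisons whose terms cancel is a classical method of measurement theory (Scott & Suppes, 1958; Kraft, Pratt, & Seidenberg, 1959). The work here lies in realizing such comparisons while satisfying A1–A3 for all events, and in amplifying the resulting error.

Section 2 isolates what A2 requires in a finite domain. Section 3 proves the main result, and Section 4 treats associative rules. Section 5 discusses the consequences. One case analysis is deferred to the appendix.

## 2. What A2 Requires in a Finite Domain

Let Bel be locally probabilistic. A *chain* is a triple $\xi=(A,B,C)$ with $\emptyset\ne A\subsetneq B\subsetneq C$. Its *inputs* are $\mathrm{Bel}(A|B)$ and $\mathrm{Bel}(B|C)$. We write $\mathrm{lo}(\xi)$ for the smaller input and $\mathrm{hi}(\xi)$ for the larger. Its *output* is $\mathrm{out}(\xi)=\mathrm{Bel}(A|C)$. Every admissible function has the following two properties.

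**M1.** $\mathrm{out}(\xi)<\mathrm{lo}(\xi)$.

**M2.** If $\mathrm{lo}(\xi)\le\mathrm{lo}(\xi')$ and $\mathrm{hi}(\xi)\le\mathrm{hi}(\xi')$, then $\mathrm{out}(\xi)\le\mathrm{out}(\xi')$. The conclusion is strict if either hypothesis is strict.

The converse holds in a strong form.

**Lemma 2.1:** *If a locally probabilistic function satisfies M1 and M2, then it satisfies A2 with a standard $F$ that is a polynomial.*

**Proof:** The instances of A2 that do not come from chains follow from the boundary values of a standard function. So it suffices to interpolate on chains. List the distinct pairs $(\mathrm{lo}(\xi),\mathrm{hi}(\xi))$ as $(x_i,y_i)$, $1\le i\le r$. By M2, each has a well-defined output $z_i$.

Let $O$ be the set of $\zeta\in\mathbb R^r$ such that $0<\zeta_i<x_i$ for all $i$, and $\zeta_i<\zeta_j$ whenever $i\ne j$, $x_i\le x_j$, and $y_i\le y_j$. This set is open and contains $(z_i)$. Let $K$ be the convex set of vectors $(F(x_i,y_i))_i$, where $F$ ranges over standard polynomials. A convex subset of $\mathbb R^r$ has the same interior as its closure. It is therefore enough to show that every $\zeta\in O$ lies in the closure of $K$.

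Choose $\delta>0$ smaller than every nonzero distance between the numbers $0,1,x_i,y_i,\zeta_i$. Let $\chi_a$ be 0 up to $a-\delta$, be 1 from $a$ on, and be linear in between. For $x\le y$, put
$$H(x,y)=H(y,x)=\max\Big\{x\chi_1(y),\ \max_i\zeta_i\chi_{x_i}(x)\chi_{y_i}(y)\Big\}.$$
Then $H$ is continuous, symmetric, and nondecreasing, with $H(0,y)=0$ and $H(x_i,y_i)=\zeta_i$. Also $H(x,1)=x$, since $\chi_{x_i}(x)>0$ implies $x>\zeta_i$.

Consider the Bernstein polynomials $H_N(x,y)=\mathbb E\,H(X/N,Y/N)$, where $X$ and $Y$ are independent binomial variables with parameters $(N,x)$ and $(N,y)$. They are symmetric and nondecreasing, have the same boundary values as $H$, and converge to $H$. Hence $(1-1/N)H_N(x,y)+xy/N$ is a sequence of standard polynomials converging to $H$. $\square$

Call an admissible function *associative* if its standard $F$ can be chosen associative. This is a restriction even on three points. We abbreviate $\{a,b\}$ to $ab$, and so on. On the domain $\{a,b,c\}$, put
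$$p=\mathrm{Bel}(a),\quad q=\mathrm{Bel}(b),\quad r=\mathrm{Bel}(c),$$
$$x=\mathrm{Bel}(a|ab),\quad y=\mathrm{Bel}(a|ac),\quad z=\mathrm{Bel}(b|bc).$$
With $\bar u=1-u$ and $u*v=F(u,v)$, the six chains give
$$x*\bar r=p=y*\bar q,\qquad \bar x*\bar r=q=z*\bar p,\qquad \bar y*\bar q=r=\bar z*\bar p.\tag{3}$$

**Lemma 2.2:** *For an associative admissible function on $\{a,b,c\}$, if $y\le q$ and $r\le x$, then $r\le q$.*

**Proof:** By (3), $r\ge\bar q*\bar q$ and $q\le\bar r*\bar r$. Therefore
$$(\bar q*\bar q)*\bar r\le r*\bar r\le x*\bar r=y*\bar q\le q*\bar q\le(\bar r*\bar r)*\bar q.$$
The two ends are $\bar q*(\bar q*\bar r)$ and $\bar r*(\bar q*\bar r)$. Strict monotonicity gives $\bar q\le\bar r$. $\square$

## 3. The Counterexamples to Cox's Theorem

This section is devoted to the following theorem.

**Theorem 3.1:** *For every $n\ge3$ there are admissible functions $\mathrm{Bel}_1$ and $\mathrm{Bel}_2$ on an $n$-point domain, each satisfying A2 with a standard polynomial, such that*

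*(a) no one-to-one function $g:[0,1]\to\mathbb R$ satisfies (1) for $\mathrm{Bel}_1$;*

*(b) $\mathrm{Bel}_2$ has distinct beliefs and is not isomorphic to a probability;*

*(c) if a probability approximates either function within a factor $D$, then $D>n-2\log_2n-11$.*

*On the other hand, every admissible function on at most two points is a conditional probability, and the uniform distribution approximates every admissible function on $n\ge2$ points within a factor $n-1$.*

The last two assertions are easy. On at most two points, the only nonempty proper subsets are singletons, and conditioning on them leaves no choice. On $n$ points, the uniform conditional probability of a proper pair lies in $[1/n,(n-1)/n]$. So we can take $g(0)=0$, $g(1)=1$, and $g=(n-1)/n$ on $(0,1)$.

The construction has three stages. We begin with a three-point counterexample. We then add points one at a time, each far more likely than all its predecessors together. These force a good approximating probability to assign extremely small probability to some point. Finally, we add nine points that forbid such small probabilities.

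On $W_3=\{a,b,c\}$, define a locally probabilistic function by the following table, where $\tau\ge0$ is small.

| $U$ | $9\,\mathrm{Bel}(a\vert U)$ | $9\,\mathrm{Bel}(b\vert U)$ | $9\,\mathrm{Bel}(c\vert U)$ |
|---|---|---|---|
| $abc$ | $2$ | $3$ | $4$ |
| $ab$ | $4+2\tau$ | $5-2\tau$ | $0$ |
| $ac$ | $3-\tau$ | $0$ | $6+\tau$ |
| $bc$ | $0$ | $4+\tau$ | $5-\tau$ |

An *extension* of Bel is a function on a domain containing the original one that agrees with Bel when $U$ and $V$ lie in the original domain.

**Lemma 3.2:** *This function is admissible for all sufficiently small $\tau\ge0$. If $\tau=0$, then no admissible extension satisfies (1) with a one-to-one $g$. If $\tau>0$ is sufficiently small, then the function has distinct beliefs, and no admissible extension is isomorphic to a probability.*

**Proof:** For $\tau=0$, the inputs and outputs of the six chains, in ninths, are
$$(4,5)\mapsto2,\quad(3,6)\mapsto2,\quad(5,5)\mapsto3,\quad(4,7)\mapsto3,\quad(6,6)\mapsto4,\quad(5,7)\mapsto4.$$
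M1 is evident. Pairs with the same output are incomparable, and a pair with a larger output has a larger sum of inputs, so M2 holds. Since the six pairs are different, M1 and M2 survive a small change in $\tau$. Lemma 2.1 gives admissibility.

Let $\tau=0$, and suppose that a one-to-one $g$ satisfies (1) for an extension. If $g(\mathrm{Bel}(U))=0$ for some $U\ne\emptyset$, then taking $V=\emptyset$ gives $g(0)=0$. This contradicts injectivity, since $\mathrm{Bel}(U)>0$. Hence $g(\mathrm{Bel}(A|B))=g(\mathrm{Bel}(A))/g(\mathrm{Bel}(B))$ for every proper pair. It follows that $g$ sends the output of each chain to the product of the images of its inputs. Writing $g_k=g(k/9)$, we get
$$g_4g_5=g_3g_6,\qquad g_3=g_5^2,\qquad g_4=g_6^2.$$
The last two equations and injectivity show that $g_5,g_6\ne0$. The first then gives $g_5=g_6$, a contradiction.

For small $\tau>0$, the beliefs of proper pairs, in ninths, are $2$, $3-\tau$, $3$, $4$, $4+\tau$, $4+2\tau$, and their complements. These are distinct, and $y<q<r<x$. An isomorphism with a probability is continuous and one-to-one and fixes 0 and 1, so it is increasing. Conditioning that probability on $W_3$ would give an associative admissible function with $y<q<r<x$, contrary to Lemma 2.2. $\square$

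We now describe how points are added. A *gap table of height $k$* is a family of positive numbers $\Delta(i,j)$, $0\le i<j\le k$, with the following properties.

**T1.** The numbers $\Delta(i,j)$ are distinct, and $\Delta(i,l)>\max\{\Delta(i,j),\Delta(j,l)\}$ for $i<j<l$.

**T2.** Let $i<j<l$ and $i'<j'<l'$ be different triples. If $(\Delta(i,j),\Delta(j,l))$ is coordinatewise at least $(\Delta(i',j'),\Delta(j',l'))$ or at least its reversal, then $\Delta(i,l)>\Delta(i',l')$.

**T3.** If $s<i<j$ and $t<j$, then $\Delta(s,j)-\Delta(i,j)-\Delta(t,j)$ has the same sign as the nonzero number $\Delta(s,i)-\Delta(t,j)$.

We set $\Delta(j,j)=0$. We do not require $\Delta(i,l)=\Delta(i,j)+\Delta(j,l)$.

Let Bel be admissible on $X$, and add points $w_1,\dots,w_k$. For a subset $A$ of the enlarged domain, let $A_0=\mathrm{Bel}(A\cap X|X)$. For $s\ge1$, let $A_s$ be 1 if $w_s\in A$ and 0 otherwise. The *level* of a nonempty set $A$ is the largest $s$ with $A_s>0$. For $\epsilon>0$, put $m_j(A)=\sum_{s\le j}A_s\epsilon^{\Delta(s,j)}$ and
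$$\mathrm{Bel}^+(V|U)=\begin{cases}\mathrm{Bel}(V\cap X|U)&\text{if $U$ has level 0,}\\ m_j(V\cap U)/m_j(U)&\text{if $U$ has level $j\ge1$.}\end{cases}$$
This is a locally probabilistic extension of Bel.

Let $(A,B)$ be a proper pair with levels $i\le j$. Call it *old* if $j=0$, *small* if $i<j$, and *large* if $i=j\ge1$. For a small pair, T1 gives
$$\mathrm{Bel}^+(A|B)\sim A_i\,\epsilon^{\Delta(i,j)}\qquad(\epsilon\to0).\tag{4}$$
The map $(A,B)\mapsto(B\setminus A,B)$ exchanges small and large pairs, so the values of large pairs tend to 1. Thus, once $\epsilon$ is small enough, small values lie below old values, which lie below large values.

**Lemma 3.3:** *For every gap table and all sufficiently small $\epsilon$, the function $\mathrm{Bel}^+$ is admissible. If Bel has distinct beliefs, so does $\mathrm{Bel}^+$.*

**Proof:** There are finitely many comparisons to check, so we may verify each for sufficiently small $\epsilon$. For a proper pair that is not old, with levels $i\le j$, define
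$$R(A|B)=\epsilon^{\Delta(i,j)}m_i(A)/m_j(B).$$

We first show that $R$ and $\mathrm{Bel}^+$ order these pairs identically, ties included. They are equal if the pair is large or $i=0$, and both satisfy (4). By T1, it remains only to compare small pairs $(A,B)$ and $(A',B')$ with the same levels $1\le i<j$. Let $s<i$ be the largest index with $A_s\ne A'_s$, and let $t<j$ be the largest with $B_t\ne B'_t$. Then
$$\log\frac{R(A|B)}{R(A'|B')}=(A_s-A'_s)\epsilon^{\Delta(s,i)}(1+o(1))-(B_t-B'_t)\epsilon^{\Delta(t,j)}(1+o(1)),\tag{5}$$
where a term is omitted if its index does not exist. The same formula holds for $\mathrm{Bel}^+$ with $\Delta(s,j)-\Delta(i,j)$ in place of $\Delta(s,i)$. By T3, the same term dominates in both formulas, so the two orders agree.

Now let $\xi=(A,B,C)$ be a chain with levels $i\le j\le l$. If $j\ge1$, then
$$R(A|C)=\epsilon^{\Delta(i,l)-\Delta(i,j)-\Delta(j,l)}R(A|B)R(B|C).\tag{6}$$
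There are five types of chain.

| Type | Levels | Inputs | Output | Limit of out/lo |
|---|---|---|---|---|
| 1 | $i<j<l$ | small, small | small | $0$ |
| 2 | $0=i=j<l$ | small, old | small | $A_0/B_0\in(0,1)$ |
| 3 | $1\le i=j<l$ or $i<j=l$ | small, large | small | $1$ |
| 4 | $i=j=l=0$ | old, old | old | |
| 5 | $i=j=l\ge1$ | large, large | large | |

For types 1 and 2, M1 follows from the last column. For type 4 it is inherited from Bel. If $j=l\ge1$, the output is the product of the inputs. If $1\le i=j<l$, the smaller input is $\mathrm{Bel}^+(B|C)$, which exceeds $\mathrm{Bel}^+(A|C)$. So M1 holds in all cases.

For M2, suppose that $\mathrm{lo}(\xi)\le\mathrm{lo}(\xi')$ and $\mathrm{hi}(\xi)\le\mathrm{hi}(\xi')$. The column of inputs shows that the type of $\xi$ is at most that of $\xi'$. If the types differ, then $\mathrm{out}(\xi)<\mathrm{out}(\xi')$. This follows from the column of outputs when $\xi'$ has type 4 or 5, and from the last column otherwise. So suppose that the types agree.

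- For type 4, M2 is inherited from Bel.
- For types 3 and 5, the exponent in (6) is zero. Thus M2 holds for $R$, and hence for $\mathrm{Bel}^+$.
- For type 1, if the triples of levels agree, then the exponents in (6) agree, and the same argument applies. If they differ, then (4) and T2 give $\Delta(i,l)>\Delta(i',l')$, so $\mathrm{out}(\xi)<\mathrm{out}(\xi')$.
- For type 2 with $l\ne l'$, (4) gives $\Delta(0,l)>\Delta(0,l')$, so $\mathrm{out}(\xi)<\mathrm{out}(\xi')$. If $l=l'$, then (4) gives $B_0\le B'_0$. With $F$ a standard function for Bel,
$$A_0=F(\mathrm{hi}(\xi),B_0)\le F(\mathrm{hi}(\xi'),B'_0)=A'_0.$$
If this is strict, then $\mathrm{out}(\xi)<\mathrm{out}(\xi')$ by (4). Otherwise, $\mathrm{hi}(\xi)=\mathrm{hi}(\xi')$ and $B_0=B'_0$. In both chains the output is then $A_0/B_0$ times the smaller input, and M2 follows.

Admissibility now follows from Lemma 2.1.

Finally, suppose that Bel has distinct beliefs. Then the numbers $A_s$ determine $A$. By (4), two small pairs with the same value have the same levels $i<j$ and satisfy $A_i=A'_i$. If $i\ge1$, then (5) shows that the pairs coincide. If $i=0$, then $A=A'$ and so $m_j(B)=m_j(B')$, which gives $B=B'$. Taking complements handles large pairs. $\square$

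The next lemma supplies the last nine points.

**Lemma 3.4:** *There is a gap table of height 9 with the following property. For every admissible Bel on $X$ and all sufficiently small $\epsilon$, if Pr approximates $\mathrm{Bel}^+$ within a factor $D$, then $\Pr(v|X)\ge D^{-5}$ for all $v\in X$.*

**Proof:** Orient the complete graph on $\mathbb Z/5\mathbb Z$ by drawing edges from each vertex $\nu$ to $\nu+1$ and $\nu+2$. A *circulation* assigns a real number $u_e$ to each of the ten edges so that, at every vertex, the two incoming numbers have the same sum as the two outgoing numbers.

A linear form that vanishes on all circulations is a combination of the five vertex equations. Its coefficient on an edge is therefore the difference of the values of some function $\pi$ at the endpoints. If the form is nonzero, it involves at least six edges unless $\pi$ is constant on four vertices, in which case it is a multiple of a vertex equation. By avoiding finitely many proper subspaces, we can thus choose an integer circulation with distinct values in which the only nontrivial equalities $u_a+u_b=u_c+u_d$ are the vertex equations. Here repeated indices are allowed. Number the edges so that $u_0<\dots<u_9$.

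The edges at a vertex form a *quadruple* $\alpha<\beta<\gamma<\delta$, and necessarily $u_\alpha+u_\delta=u_\beta+u_\gamma$. Different quadruples share only one index. Give a quadruple the sign $\sigma=1$ if $\alpha$ and $\delta$ are its outgoing edges, and $\sigma=-1$ if they are its incoming edges. For each quadruple, set
$$\eta(\alpha,\beta)=\eta(\alpha,\gamma)=\eta(\alpha,\delta)=\sigma.$$
Set $\eta=0$ on all other pairs, and define
$$\Delta(i,j)=4(u_j-u_i)+\eta(i,j).$$

Since $|\eta|\le1$, each comparison in T1 and T3 is decided by the $u$-terms unless two differences of the $u$'s are equal. Such an equality has the form $u_i-u_s=u_j-u_t$ with $s<i<j$ and $t<j$. Then $s=\alpha$, $\{i,t\}=\{\beta,\gamma\}$, and $j=\delta$ for some quadruple, and
$$\Delta(s,i)-\Delta(t,j)=\sigma=\Delta(s,j)-\Delta(i,j)-\Delta(t,j).\tag{7}$$
This proves T1 and T3.

Under the hypothesis of T2, the corresponding differences of the $u$'s satisfy the same two weak inequalities. If either is strict, then $u_l-u_i>u_{l'}-u_{i'}$, and we are done. So suppose that both are equalities.

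If the pairs are matched without reversal, then one triple of $u$-values is a nonzero translate of the other. Hence $\{i,j,i',j'\}$ and $\{j,l,j',l'\}$ are quadruples. They have different least elements but share the two indices $j$ and $j'$, which is impossible.

If the pairs are matched with reversal, then
$$u_i+u_{l'}=u_j+u_{j'}=u_l+u_{i'},\qquad\Delta(i,j)\ge\Delta(j',l'),\qquad\Delta(j,l)\ge\Delta(i',j').$$
Three different unordered pairs with the same sum would give two quadruples sharing two indices. So two of the three pairs coincide, and there are three cases.

- If $\{i,l'\}=\{j,j'\}$, then $j'=i$ and $l'=j$, and $i'<i<j<l$ is a quadruple. By (7), $\Delta(j,l)\ge\Delta(i',i)$ forces $\sigma=-1$. Hence $\Delta(i,l)>\Delta(i',j)=\Delta(i',l')$.
- If $\{j,j'\}=\{l,i'\}$, then $i'=j$ and $j'=l$, and $i<j<l<l'$ is a quadruple. Now $\Delta(i,j)\ge\Delta(l,l')$ forces $\sigma=1$. Hence $\Delta(i,l)>\Delta(j,l')=\Delta(i',l')$.
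- If $\{i,l'\}=\{l,i'\}$, then $i=i'$, $l=l'$, and $\{i,j,j',l\}$ is a quadruple. The two inequalities force both $\sigma=1$ and $\sigma=-1$, so this case does not occur.

This proves T2.

Now suppose that Pr approximates $\mathrm{Bel}^+$ within a factor $D$. Let $L_i=X\cup\{w_1,\dots,w_i\}$ and $M_i=\Pr(L_i)$. By (4) and (7), $\mathrm{Bel}^+(L_\alpha|L_\beta)$ is less than $\mathrm{Bel}^+(L_\gamma|L_\delta)$ if $\sigma=1$, and greater if $\sigma=-1$. In either case, (2) gives
$$\prod_{e\text{ leaving }\nu}M_e\ \le\ D\prod_{e\text{ entering }\nu}M_e$$
at the corresponding vertex $\nu$. At the vertex that edge 0 enters, we may replace $L_0$ by $\{v\}$, since this set also has level 0. That replaces $M_0$ by $\Pr(v)$ on the right. Each edge leaves one vertex and enters one vertex, so multiplying the five inequalities and cancelling gives $M_0\le D^5\Pr(v)$. $\square$

**Proof of Theorem 3.1:** Start with the function of Lemma 3.2, taking $\tau=0$ for $\mathrm{Bel}_1$ and a small $\tau>0$ for $\mathrm{Bel}_2$. The single entry $\Delta(0,1)=1$ is a gap table of height 1. Applying Lemma 3.3 repeatedly with this table gives domains $W_3\subset W_4\subset\cdots$ with $|W_i|=i$. If $n<12$, stop at $W_n$. Otherwise, stop at $W_N$, where $N=n-9$, and add nine points as in Lemma 3.4. The resulting functions are admissible, so Lemma 2.1 provides the polynomials. Parts (a) and (b) follow from Lemmas 3.2 and 3.3.

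For (c), let Bel be either function, and suppose that Pr approximates it within a factor $D\le n-2\log_2n-11$. Since $D\ge1$, we have $n>12$. For $3\le i\le N$, put
$$T_i=1\big/\min_{v\in W_i}\Pr(v|W_i).$$
Then $T_i\ge i$, and Lemma 3.4 gives $T_N\le D^5$.

Let $i<N$, and let $v$ attain the minimum defining $T_i$. Small values lie below old ones, so $\mathrm{Bel}(W_i|W_{i+1})<\mathrm{Bel}(v|W_i)$. By (2), $\Pr(W_i|W_{i+1})\le D/T_i$. Hence $\Pr(v|W_{i+1})\le D/T_i^2$, and so
$$T_{i+1}/D\ge(T_i/D)^2.$$
Let $k=\lceil2\log_2n\rceil$ and $J=N-k$. Then $J>D+1$, so $J\ge3$ and $T_J/D>J/(J-1)\ge\exp(1/n)$. Squaring $k$ times gives
$$D^4\ge T_N/D\ge\exp(2^k/n)\ge\exp(n)>n^4.$$
This contradicts $D<n$. $\square$

## 4. Associative Conjunction Rules

Associativity does not rescue Cox's conclusion, but it does limit how badly that conclusion can fail.

**Theorem 4.1:**

*(a) For every $n\ge4$ there are associative admissible functions $\mathrm{Bel}_3$ and $\mathrm{Bel}_4$ on $n$ points that are not isomorphic to a probability. The function $\mathrm{Bel}_4$ has distinct beliefs. For $\mathrm{Bel}_3$, no one-to-one $g$, continuous or not, both satisfies (1) and makes $g\circ\mathrm{Bel}_3$ a probability distribution.*

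*(b) Every associative admissible function on at most three points is isomorphic to a probability.*

*(c) Every associative admissible function on a finite domain is approximated by some probability within a factor 16.*

Let $\mu$ be a positive function on nonempty sets. Call $\mu$ a *ratio scale* for Bel if, on proper pairs, the ratios $\mu(A)/\mu(B)$ are less than 1 and are ordered exactly as the numbers $\mathrm{Bel}(A|B)$ are.

**Lemma 4.2:** *A locally probabilistic function with a ratio scale is admissible and associative. For sufficiently small $\epsilon$, its extension by the gap table $\Delta(0,1)=1$ also has a ratio scale.*

**Proof:** Choose an infinitely differentiable bijection $h$ of $[0,1]$, with $h'>0$ throughout, such that $h(\mathrm{Bel}(A|B))=\mu(A)/\mu(B)$ on proper pairs. This is possible because the finitely many prescribed values are strictly increasing. Then $F(x,y)=h^{-1}(h(x)h(y))$ is standard and associative, and it satisfies A2.

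For the extension, keep $\mu$ on sets of level 0, and put $\mu(B)=(1+\epsilon B_0)/\epsilon$ on sets of level 1. The ratios of old pairs are unchanged, and the ratios of large pairs equal their beliefs. A small pair has ratio $\epsilon\mu(A)/(1+\epsilon B_0)$ and belief $\epsilon A_0/(1+\epsilon B_0)$. Since $\mu(A)$ and $A_0$ order the nonempty subsets of $X$ alike, both expressions order small pairs lexicographically by $(A_0,-B_0)$ when $\epsilon$ is small. Both also tend to 0, so comparisons between pairs of different kinds agree as well. $\square$

**Proof of Theorem 4.1(a):** Give the points of $W=\{a,b,c,d\}$ the weights $f=(2,4,6,9)$, extend $f$ additively, and let $\lambda=81/80$. Define $\mathrm{Bel}_3(V|U)=f(V\cap U)/f(U)$, except that for $U=bcd$ the weights of $b$ and $c$ are first multiplied by $\lambda$. Define $\mu=f$, except that
$$\mu(A)=\lambda f(A)\ \text{ for }A=bc,\ cd,\ abd,\qquad \mu(bcd)=\lambda f(bc)+f(d).$$

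There are 25 ways to split a subset $B$ of $W$ into two nonempty parts. The following table lists one part $A$ of each. Entries are rounded, but pairs in the same row have exactly equal values in each column.

| $A\vert B$ | $\mathrm{Bel}_3(A\vert B)$ | $\mu(A)/\mu(B)$ | $\mu(B\setminus A)/\mu(B)$ |
|---|---|---|---|
| $a\vert W$ | .095 | .095 | .911 |
| $a\vert acd$ | .118 | .118 | .893 |
| $a\vert abd$ | .133 | .132 | .856 |
| $a\vert abc$ | .167 | .167 | .844 |
| $a\vert ad$ | .182 | .182 | .818 |
| $b\vert W$ | .190 | .190 | .810 |
| $b\vert bcd$ | .212 | .209 | .794 |
| $a\vert ac$ | .250 | .250 | .750 |
| $b\vert abd$ | .267 | .263 | .724 |
| $ab\vert W,\ c\vert W$ | .286 | .286 | .723 |
| $b\vert bd$ | .308 | .308 | .692 |
| $c\vert bcd$ | .318 | .314 | .680 |
| $b\vert abc,\ a\vert ab$ | .333 | .333 | .667 |
| $c\vert acd$ | .353 | .353 | .647 |
| $ac\vert W$ | .381 | .381 | .619 |
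| $ab\vert abd,\ c\vert cd,\ b\vert bc$ | .400 | .395 | .593 |
| $d\vert W$ | .429 | .429 | .571 |
| $d\vert bcd,\ ac\vert acd$ | .471 | .471 | .529 |
| $bc\vert W$ | .476 | .482 | .524 |
| $ab\vert abc$ | .500 | .500 | .500 |

The first two numerical columns increase strictly to $1/2$, and the third decreases strictly to $1/2$. So $\mu$ is a ratio scale for $\mathrm{Bel}_3$.

We obtain $\mathrm{Bel}_4$ and its ratio scale from the same definitions by two perturbations, each small enough to preserve all strict inequalities. First, increase $\lambda$ slightly. This puts $d|bcd$ below $ac|acd$. For these two pairs and their complements, beliefs and ratios are equal, so $\mu$ remains a ratio scale.

Next, replace $f$ by $(2,4,6+\tau,9+4\tau)$ for a small $\tau>0$. The beliefs in each remaining tied row become strictly increasing in the order listed, and the belief in the last row falls below $1/2$. Within each of these rows, the two ratios are fixed multiples of the belief and of its complement, respectively. In the last row both multipliers are 1. So $\mu$ is still a ratio scale, and the beliefs are now distinct.

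By Lemmas 3.3 and 4.2, both functions extend to every $n\ge4$ with these properties intact.

Suppose that either extension is isomorphic to a probability, and let the probabilities of $a,b,c,d$ be proportional to $\alpha,\beta,1,\delta$. The four rows containing several pairs give
$$\alpha+\beta\le1,\qquad\beta^2\le\alpha(1+\alpha),\qquad\beta\delta\ge1,\qquad\delta^2\le(1+\alpha)(1+\beta).\tag{8}$$
The first two inequalities imply $\beta^2\le(1-\beta)(2-\beta)$, that is, $\beta\le2/3$. Since $\beta^2(2-\beta)(1+\beta)$ increases on $[0,1]$, we get
$$1\le\beta^2\delta^2\le\beta^2(2-\beta)(1+\beta)\le80/81,$$
a contradiction.

For $\mathrm{Bel}_3$, suppose only that $g$ is one-to-one, satisfies (1), and makes $g\circ\mathrm{Bel}_3$ a probability Pr. Then $g(0)=0$, so Pr is positive and $g(\mathrm{Bel}_3(V|U))=\Pr(V|U)$. The ties in the table give (8) with equalities, and we reach the same contradiction. $\square$

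Part (b) is proved in the appendix. For part (c), we use the representation theorem for associative operations (Aczél, 1966, Section 6.2). In the form we need, it says that for every standard associative $F$ there is an increasing bijection $h$ of $[0,1]$ with $h(F(x,y))=h(x)h(y)$. The rest is a merging argument of the kind familiar from binary prefix codes.

**Proof of Theorem 4.1(c):** Replacing $h$ by a positive power, we may assume that $h(1/2)=1/2$. Put $\mu(A)=h(\mathrm{Bel}(A))$. Then $\mu$ is monotone under inclusion, and A2 gives $h(\mathrm{Bel}(V|U))=\mu(V\cap U)/\mu(U)$. If $A$ and $B$ are disjoint and nonempty, then $\mathrm{Bel}(A|A\cup B)$ and $\mathrm{Bel}(B|A\cup B)$ sum to 1, so $1/2$ lies between them. Hence
$$2\min\{\mu(A),\mu(B)\}\le\mu(A\cup B)\le2\max\{\mu(A),\mu(B)\}.\tag{9}$$

Let $f(A)=\sum_{v\in A}\mu(v)$. We claim that $f(A)/2\le\mu(A)\le2f(A)$ for nonempty $A$. For each bound, we start with the partition of $A$ into singletons and label the blocks with numbers of the form $2^kT$, $k\in\mathbb Z$. While two blocks have the same label, we merge them and give their union twice that label. This preserves the sum of the labels and ends with distinct labels.

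For the lower bound, take $T=f(A)/2$, and label each point $v$ by rounding $\mu(v)$ down to the form $2^kT$. The labels sum to more than $T$. By (9), the $\mu$-value of each block is always at least its label. Distinct labels below $T$ sum to less than $T$, so some final block has label at least $T$. Thus $\mu(A)\ge T$.

For the upper bound, take $T=2f(A)$ and round up. The labels sum to less than $T$, and by (9) the $\mu$-value of each block is always at most its label. Let the final labels be $\ell_1<\dots<\ell_r$. Then $2\ell_i\le\ell_{i+1}$ and $2\ell_r\le T$. By (9) and induction, the union of the first $i$ blocks has $\mu$-value at most $2\ell_i$. Thus $\mu(A)\le T$, which proves the claim.

Now let $\Pr(A)=f(A)/f(W)$. The claim gives
$$\tfrac14\Pr(V|U)\le h(\mathrm{Bel}(V|U))\le4\Pr(V|U),$$
so we can take $g=4h$. $\square$

## 5. Discussion

For admissible functions on finite domains, the questions of Section 1 now stand as follows.

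- The smallest counterexample has three points, or four if $F$ must be associative.
- When closeness means relative error bounded independently of the domain, Halpern's conjecture is false. The worst factor on $n$ points is $n-O(\log n)$. The conjecture becomes true, with factor 16, if $F$ is associative.
- Friedman's conjecture is false, even for associative $F$. This uses the continuity of $g$ in the definition of isomorphism. If arbitrary bijections were allowed, distinct beliefs could simply be matched with the conditional probabilities of a generic distribution. That is why our theorems each use two functions.

Theorem 4.1 also bears on a positive result of Halpern (1999b, Theorem 3). That result replaces density by associativity of $F$ and two functional equations for $S$, both of which are satisfied by $S(x)=1-x$. The four-point example shows that those equations must be imposed on the scale on which $F$ is multiplication. It is not enough to have an associative $F$ and $S(x)=1-x$ on a common scale.

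Some quantitative questions remain. We have not determined whether the logarithmic term in Theorem 3.1 is necessary, and we do not claim that 16 is the best constant. Our lower bound concerns relative error, and the worst possible absolute error is a separate question that we leave open.

## Appendix A. Proof of Theorem 4.1(b)

Domains with at most two points were treated in Theorem 3.1. On three points, it suffices to find a positive probability that orders the proper pairs as Bel does, since piecewise linear interpolation then gives $g$. We use the notation of Section 2, name the points so that $p\le q\le r$, and put $s=\min(r,\bar r)$. From (3) and M1 we obtain the following facts.

- $p<y$ and $q<z<\bar r$.
- $x\le1/2$ and $y\le z$, each with equality exactly when $p=q$.
- $z\le1/2$ and $y\le x$, each with equality exactly when $q=r$.

The beliefs of proper pairs are $p,q,s,x,y,z$, all at most $1/2$, and their complements. So we need weights $(1,\beta,\gamma)$ for $a,b,c$ that reproduce the order of $p,q,s,x,y,z,1/2$ and the sign of $r-1/2$.

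If $p=q=r$, equal weights work. If $p<q=r$, only the comparison of $x$ with $q$ is undetermined. The weights $(1,\beta,\beta)$ with $\beta>1$ give all three outcomes, according to the sign of $1+\beta-\beta^2$. If $p=q<r$, only the position of $r$ relative to $z<1/2$ is undetermined. The weights $(1,1,\gamma)$ with $\gamma>1$ give all five positions, with $r=z$ at $\gamma=\sqrt2$ and $r=1/2$ at $\gamma=2$.

Now let $p<q<r$. The order is determined by the position of $r$ relative to $y<z<1/2$ and by the signs of
$$Y=y-q,\qquad Z=x-z,\qquad E=x-s,\qquad Q=x-q.$$
For weights with $1<\beta<\gamma$, the differences $r-y$, $r-z$, and $r-1/2$ have the signs of
$$\gamma^2-1-\beta,\qquad\gamma^2-\beta-\beta^2,\qquad\gamma-1-\beta,$$
and $Y$, $Z$, and $Q$ have the signs of
$$1-\gamma(\beta-1),\qquad1-\beta^2/\gamma,\qquad1-\beta^2/(1+\gamma).$$
The sign of $E$ is that of $1-\beta\gamma/(1+\beta)$ if $r\le1/2$, and that of $1-\beta(1+\beta)/\gamma$ if $r\ge1/2$.

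If $r\le y$, then $Y,E,Q>0$, and only the sign of $Z$ is undetermined. Let $1<\beta<(1+\sqrt5)/2$. The curve $\gamma=\sqrt{1+\beta}$ has $r=y$, and the curve $\gamma=(\beta+\sqrt{1+\beta})/2$ has $r<y$. Along each, $Z$ takes all three signs.

Suppose from now on that $r>y$. Say that one of the four differences *precedes* another if nonnegativity of the first forces positivity of the second. Each of $Y$, $Z$, and $E$ precedes $Q$, since $x>y$, $z>q$, and $s>q$. If $r<1/2$, then $E$ precedes $Y$, by Lemma 2.2.

If $r\ge1/2$, then $Y$ precedes $Z$. To see this, suppose that $y\ge q$ and $x\le z$. By (3),
$$z*(\bar p*\bar q)=q*\bar q\le y*\bar q=x*\bar r\le z*\bar r.$$
Hence $\bar p*\bar q\le\bar r\le r=\bar y*\bar q\le\bar q*\bar q$, which contradicts $p<q$.

These precedence relations hold for Bel, and they also hold for probabilities, which are associative. We show that every sign pattern consistent with them comes from a probability.

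Consider the curves $\gamma=\beta+k$, for $k>0$, and $\gamma=\sqrt{\beta+\beta^2}$, with $\beta$ running over $(1,\infty)$. Along each, $\gamma$ increases and $\gamma/\beta$ decreases. The expressions above that give the signs of $Y,Z,E,Q$ therefore decrease strictly to $-\infty$. They are positive near $\beta=1$, except that $E<0$ throughout when $k=1$. With this exception, each difference changes sign exactly once, and it does so earlier than any difference that it precedes.

Listed in a linear order of precedence, the signs in a consistent pattern are some minuses, then at most one zero, then pluses. All such patterns occur along a single curve on which $r$ has the required position. This settles three cases.

- If $y<r<z$, the order is $Z,E,Y,Q$. Use $k=\sqrt2-1$.
- If $r=z$, then $Z=E$, and the order is $Z,Y,Q$. Use $\gamma=\sqrt{\beta+\beta^2}$.
- If $r=1/2$, then $E<0$, and the order is $Y,Z,Q$. Use $k=1$.

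In each of the two remaining cases, exactly one pair of differences is left unordered. It then suffices to have curves on which either member of that pair vanishes first, and a curve on which they vanish together. The last is obtained from the first two by continuity in $k$.

- If $z<r<1/2$, then $E$ precedes both $Y$ and $Z$. Every curve with $1/2\le k<1$ has $z<r<1/2$. For $k=1/2$, $Z$ vanishes at $\beta=(1+\sqrt3)/2$, before $Y$ vanishes at $3/2$. For $k$ near 1, $Y$ vanishes near $\sqrt2$, before $Z$ vanishes near $(1+\sqrt5)/2$.
- If $r>1/2$, then $s>z$, so both $E$ and $Y$ precede $Z$. Every curve with $k>1$ has $r>1/2$, and on it $E$ vanishes at $\beta=\sqrt k$. For $k$ near 1, this happens before $Y$ vanishes. For $k=2$, $Y$ vanishes first, at $(\sqrt{13}-1)/2<\sqrt2$.

Thus every order that an associative admissible function can induce on three points is induced by a probability. $\square$
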